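# OPTIMAL USE OF THE ADJOINT IN QUADRATIC MINIMIZATION OVER FIXED POINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem
$$\min_{x\in F(S)\cap\Omega}\ \frac{\mu}{2}\langle Bx,x\rangle+\frac12\|x\|^2$$
for a strongly positive operator $B$ that need not be self-adjoint. The algorithms of Yao, Liou and Yao evaluate only $B$ and can then miss the minimizer. We allow $k$ evaluations of $B^*$, any dimension-independent number of evaluations of $B$, and full knowledge of the constraint set. Suppose that the numerical range of $I+\mu B$ lies in a given conjugation-symmetric convex body $K\subset\{\operatorname{Re}\lambda>1\}$ of hyperbolic inradius $\rho$. We prove that the best worst-case ratio to the optimal value is exactly
$$\Big(\frac{1+\tau^{2k+2}}{1-\tau^{2k+2}}\Big)^2,\qquad \tau=\tanh\frac\rho2 .$$
The lower bound holds for randomized algorithms, even on a half-space. For normal operators with spectrum in a possibly nonconvex $K$ without holes, we give bounds in terms of the inradius and the hyperbolic area, which coincide for discs. In that setting $\tau$ is again the exact rate for constraint sets of bounded codimension.

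**Key Words and Phrases:** Nonexpansive mapping, equilibrium problem, minimization problem, adjoint operator, lower bound, hyperbolic inradius.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 47A12, 30E10, 65Y20, 90C25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The mapping $S:C\to C$ is nonexpansive, with fixed point set $F(S)$. The mapping $A:C\to H$ satisfies $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for some $\alpha>0$. Given a bifunction $F$ on $C\times C$, we write $\Omega$ for the set of $z\in C$ such that
$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.$$
A bounded linear operator $B$ is strongly positive if $\langle Bx,x\rangle\ge\gamma\|x\|^2$ for some $\gamma>0$ and all $x$. For such $B$, Yao, Liou and Yao [22] studied the problem
$$\min_{x\in F(S)\cap\Omega}\ \frac{\mu}{2}\langle Bx,x\rangle+\frac12\|x\|^2. \tag{1.1}$$
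With $T=ST_r(I-rA)$, where $T_r$ is the resolvent of $F$, they proposed the algorithms
$$x_t=P_C[(I-t(I+\mu B))Tx_t], \tag{1.2}$$
$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C[(I-\alpha_n(I+\mu B))Tx_n]. \tag{1.3}$$

Their proof of convergence to the minimizer uses $B=B^*$, although their theorems do not list this hypothesis. Without it the limit solves a variational inequality, as in Yamada's method [21]; see Lemma 2.3. For example, take
$$\mu=1,\qquad B=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad F(S)\cap\Omega=\{x\in\mathbb R^2:x_1\ge1\}.$$
The limit is $(1,-\frac12)$, while the minimizer is $(1,0)$. Perakis [17] bounded losses of this kind in terms of the asymmetry of the operator.

Replacing $B$ by its symmetric part repairs the algorithms, but costs an evaluation of $B^*$ in every step. Adjoints are often expensive or unavailable [4, 11]. For linear systems, Dereziński, Epperly and Meyer [9] proved lower bounds for algorithms that use no adjoint, and for algorithms whose products of both kinds are counted together; see also [5, 11]. The exact complexity of unconstrained symmetric problems is classical [15]. We know of no published result for (1.1) that counts the two kinds of evaluations separately.

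These works lead us to ask how far (1.2) and (1.3) can be improved with $k$ evaluations of $B^*$. Fix $\mu>0$ and put
$$G=I+\mu B,\qquad Q=\tfrac12(G+G^*),\qquad q(x)=\langle Qx,x\rangle,\qquad D=F(S)\cap\Omega .$$
Then (1.1) asks for the minimizer $z^*$ of $q$ on $D$. Every nonempty closed convex set occurs as $D$: take $C=H$, $S=P_D$, $F=0$ and $A=0$. We assume $0\notin D$ and write $q^*=q(z^*)$.

An *$(N,k)$-algorithm* knows $D$, evaluates $B$ at most $N$ times and $B^*$ at most $k$ times, and returns a point $x\in D$. Its choices may be adaptive and random, according to any measurable rule. For a class $\mathcal B$ of operators, define
$$R_k(\mathcal B)=\inf_{N}\ \inf_{(N,k)\text{-algorithms}}\ \sup_{H,\ B\in\mathcal B,\ D}\ \frac{\mathbb E\,q(x)}{q^*}.$$
Thus $B$ may be used as often as we like, provided that the number of uses does not grow with the dimension.

Let $K\subset\{\operatorname{Re}\lambda>1\}$ be a nonempty compact set, symmetric about the real axis, with connected complement. Give the half-plane $\Pi=\{\operatorname{Re}\lambda>0\}$ the hyperbolic metric $|d\lambda|/\operatorname{Re}\lambda$. Let $\rho$ be the largest hyperbolic radius of a disc in $K$, let $\mathcal A$ be the hyperbolic area of $K$, and put $\tau=\tanh(\rho/2)$. Numerical ranges and spectra refer to complexifications.

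When $K$ is convex with nonempty interior, let $\mathcal W$ be the class of all $B$ for which the numerical range of $G$ lies in $K$. Every strongly positive $B$ belongs to such a class. Our main result is
$$R_k(\mathcal W)=\Big(\frac{1+\tau^{2k+2}}{1-\tau^{2k+2}}\Big)^2,\qquad k\ge0. \tag{1.4}$$
The optimal algorithm consists of $k+1$ runs of (1.2) or (1.3), each with a suitable $\nu\in[0,\mu]$ in place of $\mu$ and with a constant shift.

For general $K$, let $\mathcal N$ be the class of normal $B$ for which the spectrum of $G$ lies in $K$. We prove
$$\frac1{1-\tau^{2k+2}}\le R_k(\mathcal N)\le\frac1{1-\big(\frac{\mathcal A}{4\pi+\mathcal A}\big)^{k+1}}. \tag{1.5}$$
We also show that the left side gives the exact rate in $k$ when $D$ has bounded codimension. The right side rests on a hyperbolic counterpart of Alexander's area bound for analytic content [2]; see also [1].

## 2. Preliminaries

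The bifunction $F$ is subject to the usual conditions:

(H1) $F(x,x)=0$;

(H2) $F(x,y)+F(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(H4) $F(x,\cdot)$ is convex and lower semicontinuous.

We fix $0<r<2\alpha$. The parameters $\alpha_n,\beta_n\in[0,1]$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$.

**Lemma 2.1.** ([8]) *For each $x\in H$ there is a unique $z=T_rx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive.*

Hence $U=T_r(I-rA)$ is averaged and $F(U)=\Omega$. If $x=SUx$ and $z\in D$, then $\|x-z\|\le\|Ux-z\|$, which forces $Ux=x$. So $T=SU$ is nonexpansive and $F(T)=D$.

**Lemma 2.2.** (i) ([19]) *If $\{v_n\}$ and $\{w_n\}$ are bounded, $v_{n+1}=\beta_nv_n+(1-\beta_n)w_n$, and $\limsup(\|w_{n+1}-w_n\|-\|v_{n+1}-v_n\|)\le0$, then $\|v_n-w_n\|\to0$.*

(ii) ([20]) *If $0\le a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$, then $a_n\to0$.*

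The next lemma is what the argument of [22] yields without symmetry.

**Lemma 2.3.** *Let $M$ be strongly positive, let $g\in H$, and put $\Phi(v)=Mv+g$ and $W_tv=P_C[Tv-t\Phi(Tv)]$. The net $v_t=W_tv_t$, defined for small $t$, and the sequence $v_{n+1}=\beta_nv_n+(1-\beta_n)W_{\alpha_n}v_n$ converge in norm to the unique $y\in D$ with*
$$\langle\Phi(y),v-y\rangle\ge0,\quad\forall v\in D.$$

*Proof.* There is $c>0$ such that $\|I-tM\|\le1-ct$ for small $t$. So $W_t$ is a contraction, and $\|W_tv-y\|\le(1-ct)\|v-y\|+t\|\Phi(y)\|$. Both families are therefore bounded. On bounded sets, $\|W_tv-Tv\|=O(t)$ and
$$\|W_tv-y\|^2\le(1-ct)\|v-y\|^2+2t\langle\Phi(y),y-Tv\rangle+O(t^2).$$
Along both families $\|v-Tv\|\to0$; for the sequence, use Lemma 2.2(i). By the demiclosedness of $I-T$, all weak cluster points lie in $D$. Thus $\limsup\langle\Phi(y),y-Tv\rangle\le0$. Division by $t$ settles the net, and Lemma 2.2(ii) settles the sequence. □

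Hyperbolic discs in $\Pi$ are Euclidean discs. The one with Euclidean centre $a$ and radius $b$ has hyperbolic radius $\rho$ given by $\tanh\rho=b/\operatorname{Re}a$, and its area is $4\pi\sinh^2(\rho/2)$. Also,
$$\tanh\tfrac12\operatorname{dist}(\lambda,a)=|\lambda-a|/|\lambda+\bar a|.$$
When $\rho>0$ we put $\theta=\log(1/\tau)$, so that $\cosh\theta=\coth\rho$.

**Lemma 2.4.** *Let $K$ be convex with nonempty interior, and put $h(\omega)=\min_{\lambda\in K}\operatorname{Re}(\omega\lambda)$ for $|\omega|=1$. Then $K$ contains a disc with real centre $a$ and radius $b=a\tanh\rho$. Moreover, there is a finitely supported, conjugation-invariant probability measure $\eta$ on the unit circle such that*
$$\int\omega\,d\eta=\tanh\rho,\qquad h(\omega)=a\operatorname{Re}\omega-b\ \text{ on the support of }\eta .$$

*Proof.* Averaging a largest disc with its conjugate gives one with real centre. A disc with centre $a$ and radius $b$ lies in $K$ exactly when $\operatorname{Re}(\omega a)-b\ge h(\omega)$ for all $\omega$. Let $\Sigma$ be the compact, symmetric set on which equality holds.

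Suppose that $\tanh\rho$ is not in the convex hull of $\Sigma$. Then there are $\xi\in\mathbb C$ and $\varepsilon>0$ with $\operatorname{Re}(\omega\xi)\ge\operatorname{Re}\xi\,\tanh\rho+2\varepsilon$ on $\Sigma$. For small $t>0$, the disc with centre $a+t\xi$ and radius $\operatorname{Re}(a+t\xi)\tanh\rho+t\varepsilon$ lies in $K$. This contradicts the definition of $\rho$. Hence $\tanh\rho$ is a convex combination of points of $\Sigma$, and we symmetrize that combination. □

For the class $\mathcal N$ we need three results from complex analysis.

**Lemma 2.5.** (i) (Runge and Hilbert; see [18]) *Functions holomorphic near $K$ are uniform limits of polynomials on $K$. For every neighbourhood $U$ of $K$ there is a polynomial $P$ with $|P|>\max_K|P|$ off $U$.*

(ii) (Nehari [14]) *For $u\in L^\infty$ of the unit circle, $\min_{\psi\in H^\infty}\|u-\psi\|_\infty$ is the norm of the Hankel operator $f\mapsto P_-(uf)$ on $H^2$. Here $P_-$ is the projection onto $L^2\ominus H^2$.*

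(iii) (Ohsawa and Takegoshi [16]) *Let $X\subset\mathbb C^2$ be a bounded pseudoconvex domain, $Y$ a complex line, and $\psi$ plurisubharmonic on $X$. Every holomorphic $f$ on $X\cap Y$ with $\int_{X\cap Y}|f|^2e^{-\psi}<\infty$ has a holomorphic extension to $X$ with*
$$\int_X|f|^2e^{-\psi}\le C\int_{X\cap Y}|f|^2e^{-\psi},$$
*where $C$ depends only on the diameter of $X$.*

Since $K$ is symmetric, the polynomials in our estimates may be given real coefficients by averaging $p(\lambda)$ with $\overline{p(\bar\lambda)}$.

## 3. Main results

We begin by constructing the algorithm for $\mathcal W$. Let $K$ be convex with nonempty interior, take $a,b,h,\eta$ from Lemma 2.4, and let $B\in\mathcal W$. On the complexification of $H$, the Hermitian operators
$$P_\omega=\tfrac12(\omega G+\bar\omega G^*)-h(\omega)I$$
are positive semidefinite. Since $\int h\,d\eta=0$, we have
$$\int P_\omega\,d\eta=(\tanh\rho)\,Q. \tag{3.1}$$

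Put $n=k+1$. Define unit vectors of $\mathbb C^2$ by
$$u_j=\big(\tanh((n-j)\theta),\ \omega^{n-j}\operatorname{sech}((n-j)\theta)\big),\qquad0\le j\le n,$$
and set $d_j=u_{j-1}-u_j$. With the inner product of $\mathbb C^2$ linear in its first argument, let
$$f_{jj}(\omega)=-(d_j,u_j),\qquad f_{jl}(\omega)=(d_l,d_j)\quad(l<j),\qquad L_{jl}=\int f_{jl}(\omega)P_\omega\,d\eta .$$
Each $f_{jl}$ is a Laurent polynomial with real coefficients. By the symmetry of $\eta$, each $L_{jl}$ is a real linear combination of $I$, $G$ and $G^*$.

The algorithm finds $y_1,\dots,y_n\in D$ in turn from
$$\Big\langle\sum_{l\le j}L_{jl}y_l,\ v-y_j\Big\rangle\ge0,\quad\forall v\in D, \tag{3.2}$$
and returns
$$x=\frac1{\tanh(n\theta)}\sum_{j=1}^nw_jy_j,\qquad w_j=\tanh((n-j+1)\theta)-\tanh((n-j)\theta). \tag{3.3}$$
This is a convex combination, so $x\in D$.

Let us check that the stages are well defined and count the adjoint evaluations. The addition formula for $\cosh$ gives
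$$f_{jj}=c_j(\coth\rho-\omega),\qquad c_j=\operatorname{sech}((n-j)\theta)\operatorname{sech}((n-j+1)\theta).$$
Thus $L_{jj}=c_jM$, where $M=\int(\coth\rho-\omega)P_\omega\,d\eta$. The coefficient of $G^*$ in $M$ is $\frac12\int(\bar\omega\coth\rho-1)\,d\eta=0$. The other two coefficients give
$$M=m_0I+m_1G,\qquad m_0=a\Big(\int(\operatorname{Re}\omega)^2d\eta-\tanh^2\rho\Big),\qquad m_1=\int(\operatorname{Im}\omega)^2d\eta .$$
Both numbers are nonnegative, and $m_0/a+m_1=1-\tanh^2\rho>0$. So $M$ is a positive multiple of $I+\nu B$ for some $\nu\in[0,\mu]$.

By Lemma 2.3, $y_j$ is the limit of (1.2) or (1.3) with $I+\mu B$ replaced by $v\mapsto(I+\nu B)v+g_j$. The shift $g_j$ depends only on $y_1,\dots,y_{j-1}$. The only adjoint evaluations are therefore $B^*y_1,\dots,B^*y_k$.

**Theorem 3.1.** *Let $K$ be convex with nonempty interior and let $B\in\mathcal W$. For every $D$, the point (3.3) satisfies*
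$$q(x)\le\coth^2((k+1)\theta)\,q^*,\qquad\|x-z^*\|^2\le\frac{q^*}{\sinh^2((k+1)\theta)}.$$
*Moreover, $R_k(\mathcal W)\le\coth^2((k+1)\theta)$.*

*Proof.* We add the inequalities (3.2) and complete a square, in the manner of performance estimation [10]. Because the $u_j$ are unit vectors and the $d_j$ telescope,
$$2\operatorname{Re}f_{jj}=|d_j|^2,\qquad\sum_{j\ge l}f_{jl}=-(d_l,u_n).$$
For complex numbers $s_1,\dots,s_n,s$, it follows that
$$2\operatorname{Re}\sum_{l\le j}f_{jl}\,s_l\,\overline{(s_j-s)}=\Big|\sum_js_jd_j+su_n\Big|^2-|s|^2\ge\Big|\sum_jw_js_j\Big|^2-|s|^2 .$$
In the last step we kept only the first coordinate and used $u_n=(0,1)$.

This inequality between Hermitian forms remains valid for vectors in the semi-inner product $\langle P_\omega\cdot,\cdot\rangle$. Apply it to $y_1,\dots,y_n,z^*$ and integrate with respect to $\eta$. By (3.1),
$$2\sum_{l\le j}\langle L_{jl}y_l,y_j-z^*\rangle\ge\tanh\rho\,\big(\tanh^2(n\theta)\,q(x)-q^*\big). \tag{3.4}$$
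The left side is nonpositive by (3.2), which proves the first estimate. The second follows from $\|x-z^*\|^2\le q(x-z^*)\le q(x)-q^*$.

It remains to use only finitely many evaluations of $B$. Write stage $j$ as a variational inequality for $\Phi_j(v)=c_jMv+\sum_{l<j}L_{jl}y_l$. All norms and monotonicity constants are controlled by $K$ and $k$. Strong monotonicity gives $\|y_j-z^*\|=O(\|\Phi_j(z^*)\|)$, so by induction $\|y_j\|=O(\|z^*\|)$.

For a fixed small $t$, the mapping $v\mapsto P_D(v-t\Phi_j(v))$ is a contraction with fixed point $y_j$. Start it at $P_D0$, whose norm is at most $\|z^*\|$. After $O(\log(1/\varepsilon))$ steps it gives a point of $D$ within $\varepsilon\|z^*\|$ of the solution of that stage. If these points are used throughout, the left side of (3.4) is at most $O(\varepsilon)q^*$. Now let $\varepsilon\to0$. □

The lower bounds come from the following lemma. Simulating adaptive queries by Gaussian Krylov data is an idea of Chewi et al. [6]; compare the hidden Haar theorem of [9].

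**Lemma 3.2.** *Let $G_0$ act on a real Euclidean space $E$ of dimension $p$, with positive definite symmetric part $Q_0$. Let $0\ne u\in E$. Let $V$ be spanned by the images of $u$ under all products with at most $N$ factors $G_0$ and at most $k$ factors $G_0^*$. Suppose that $0\ne f\perp V$, and put*
$$t^2=\frac{\langle Q_0^{-1}u,f\rangle^2}{\langle Q_0^{-1}u,u\rangle\langle Q_0^{-1}f,f\rangle}.$$
*For every multiple $d$ of $p$, there are a half-space $D\subset\mathbb R^d$ and a random $G$, orthogonally similar to a direct sum of copies of $G_0$, on which every $(N,k)$-algorithm has*
$$\mathbb E\,\frac{q(x)}{q^*}\ge\Big[1-t^2\Big(1-\frac{p^2(N+k+1)}d\Big)\Big]^{-1}. \tag{3.5}$$

*Proof.* We work in $E\otimes\mathbb R^{d/p}$. Fix a unit vector $e\in\mathbb R^{d/p}$ and put
$$D=\{x:\langle x,u\otimes e\rangle\ge1\},\qquad\hat G=G_0\otimes I,\qquad G=O^*\hat GO,$$
where $O$ is Haar distributed among the orthogonal maps fixing $u\otimes e$. Then $q^*=1/\langle Q_0^{-1}u,u\rangle$. We may fix the algorithm's own random choices. The proof has two steps.

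(1) $O$ can be coupled with a random subspace $L\subset\mathbb R^{d/p}$, of rotation-invariant law and dimension at most $p(N+k+1)$, so that $Ox\in V\otimes e+E\otimes L$.

(2) With $e'=P_{L^\perp}e$, we have $q(x)/q^*\ge1/(1-t^2\|e'\|^2)$.

*Proof of (1).* Draw independent standard Gaussian vectors $g_1,\dots,g_{N+k+1}$ in $E\otimes\mathbb R^{d/p}$. Regard each as a matrix with $p$ rows, and let $L$ be the span of all the rows. The space $E\otimes L$ contains every $g_i$ and is invariant under $\hat G$ and $\hat G^*$.

We reveal $O$ gradually, keeping a subspace $X$ on which it is known and its image $X'$. Initially both are spanned by $u\otimes e$. Conditionally on what has been revealed, $O$ is a uniformly distributed isometry from $X^\perp$ onto $X'^\perp$.

Let $y$ be the $i$th query. If $y\notin X$, the unit vector along $P_{X^\perp}y$ has a uniformly distributed image in $X'^\perp$. We realize this image as the normalization of $P_{X'^\perp}g_i$, and enlarge $X$ and $X'$. Next we form $\hat GOy$ or $\hat G^*Oy$, as requested. We reveal its preimage under $O$ using independent randomness, and enlarge both spaces again. That preimage is the answer to the query.

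The output is treated as one more query, without an answer. Completing $O$ uniformly at the end gives it the required law.

Each query adds to $X'$ only a vector of $X'+\mathbb Rg_i$ and the image of such a vector under $\hat G$ or $\hat G^*$. By induction on the queries, $X'\subset V\otimes e+E\otimes L$ at the end. This proves (1).

*Proof of (2).* By (1), $f\otimes e'$ is orthogonal to $Ox$. Put
$$g=u\otimes e-\frac{\langle Q_0^{-1}u,f\rangle}{\langle Q_0^{-1}f,f\rangle}\,f\otimes e'.$$
Then $\langle Ox,g\rangle\ge1$. The Cauchy–Schwarz inequality gives
$$1\le q(x)\,\langle(Q_0^{-1}\otimes I)g,g\rangle=q(x)\,\langle Q_0^{-1}u,u\rangle\,(1-t^2\|e'\|^2),$$
which is (2).

Finally, $\mathbb E\|e'\|^2\ge1-p^2(N+k+1)/d$. Jensen's inequality yields (3.5). □

**Theorem 3.3.** *If $K$ is convex with nonempty interior, then for every $k\ge0$,*
$$R_k(\mathcal W)=\coth^2((k+1)\theta)=\Big(\frac{1+\tau^{2k+2}}{1-\tau^{2k+2}}\Big)^2 .$$
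*For fixed $k$, the lower bound persists as $d\to\infty$ along multiples of $k+2$, even if $D$ is a half-space in $\mathbb R^d$ and $o(d)$ evaluations of $B$ are allowed.*

*Proof.* We split the tridiagonal matrix of the classical Chebyshev lower bound [15] between $G$ and $G^*$. Put $n=k+1$. Let $E$ be the space of even real functions on $\mathbb Z/2n\mathbb Z$. For $0\le j\le n$, let $e_j$ be the normalized indicator of $\{j,-j\}$. The operator
$$Jg(j)=\tfrac12(g(j-1)+g(j+1))$$
is self-adjoint, has norm one, and is tridiagonal with zero diagonal in this basis.

Let $W$ be twice its strictly upper triangular part. For $|\omega|=1$, a diagonal unitary conjugates $\omega W$ to $W$. Hence the Hermitian part of $\omega W$ is unitarily equivalent to $J$, and the numerical range of $W$ lies in the unit disc. With $a,b$ from Lemma 2.4, the operator $G_0=aI-bW$ has numerical range in $K$, and
$$Q_0=b(\cosh\theta\,I-J).$$

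Take $u=e_0$ and $f=e_n$. The operator $W$ lowers the index, and $W^*$ raises it by one. So $V\subset\operatorname{span}\{e_0,\dots,e_k\}$ for every $N$, and $f\perp V$.

The function $Q_0^{-1}e_0$ is a multiple of $j\mapsto\cosh((n-|j|)\theta)$, $|j|\le n$. By symmetry, $\langle Q_0^{-1}e_n,e_n\rangle=\langle Q_0^{-1}e_0,e_0\rangle$. Therefore $t^2=\operatorname{sech}^2(n\theta)$.

Apply Lemma 3.2 with $p=k+2$. As $d\to\infty$ with $N=o(d)$, the right side of (3.5) tends to $\coth^2(n\theta)$. Theorem 3.1 gives the reverse inequality. □

We turn to normal operators, where $K$ need not be convex. The next proof uses the symbol of Helson and Szegő [12], and bounds a norm by a trace as Berger and Shaw do [3].

**Lemma 3.4.** *If $\sqrt{\mathcal A/(4\pi+\mathcal A)}<\sigma<1$, there is a real polynomial $p$ with $|\operatorname{Re}\lambda-p(\lambda)|\le\sigma\operatorname{Re}\lambda$ on $K$.*

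*Proof.* Choose an open set $U$ with $K\subset U\subset\Pi$ and area less than $\mathcal A+\varepsilon$. By Lemma 2.5(i), $K$ lies in the interior of a set $\{|P|\le c\}\subset U$. For a noncritical level $c$, this set is a finite union of disjoint, smoothly bounded, closed Jordan domains. Join them in $\Pi$ by thin strips, along a tree, to form one Jordan domain.

A dilation of the Riemann map of this domain gives a map $\varphi$, univalent near $\overline{\mathbb D}$, with $K\subset\varphi(\mathbb D)$ and $\varphi(\overline{\mathbb D})\subset\Pi$. The area $\mathcal A'$ of $\varphi(\mathbb D)$ can be kept below $\mathcal A+2\varepsilon$.

On the unit circle write $w=\operatorname{Re}\varphi=|g|^2$, with $g^{\pm1}\in H^\infty$. Let $\Gamma$ be the Hankel operator with symbol $u=\bar g/g$, and let $\mathsf T_f$ denote Toeplitz operators. Since $|u|=1$, we have $\mathsf T_u^*\mathsf T_u=I-\Gamma^*\Gamma$. Also $\mathsf T_u=\mathsf T_{\bar g}\mathsf T_{1/g}$ has inverse $\mathsf T_g\mathsf T_{1/\bar g}$. Hence
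$$Z:=(I-\Gamma^*\Gamma)^{-1}=\mathsf T_g\mathsf T_{1/w}\mathsf T_{\bar g}\ge I,\qquad\mathsf T_{\bar g}Z\mathsf T_{\bar g}^{-1}=\mathsf T_w\mathsf T_{1/w}.$$

The operator $I-\mathsf T_w\mathsf T_{1/w}$ is a product of two Hilbert–Schmidt Hankel operators. Compute its trace in the monomial basis, and use $\sum_{j\ge1}j\hat w(j)\zeta^j=\frac12\zeta\varphi'(\zeta)$. This gives
$$\operatorname{tr}(Z-I)=-\sum_{j\ge1}j\,\hat w(j)\,\widehat{(1/w)}(-j)=-\frac1{4\pi i}\oint_{\partial\varphi(\mathbb D)}\frac{d\lambda}{\operatorname{Re}\lambda}=\frac{\mathcal A'}{4\pi},$$
where the last equality is Green's formula. Since $Z-I\ge0$,
$$\frac1{1-\|\Gamma\|^2}=\|Z\|\le1+\frac{\mathcal A'}{4\pi}.$$
Thus $\|\Gamma\|<\sigma$ when $\varepsilon$ is small.

By Lemma 2.5(ii), some $\psi\in H^\infty$ satisfies $|w-g^2\psi|\le\|\Gamma\|w$ almost everywhere on the circle. Poisson integration gives $|\operatorname{Re}\varphi-g^2\psi|\le\|\Gamma\|\operatorname{Re}\varphi$ in $\mathbb D$. It remains to approximate $(g^2\psi)\circ\varphi^{-1}$ on $K$ by polynomials. □

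**Theorem 3.5.** *The inequalities (1.5) hold for every $k\ge0$. The lower bound holds already for half-spaces. If $K$ is a disc, then $R_k(\mathcal N)=1/(1-\tau^{2k+2})$.*

*Proof.* For the lower bound we may assume $\tau>0$. Take a largest disc in $K$, with centre $a$ and radius $b$. Write $\operatorname{Re}a=c(1+\tau^2)$ and $b=2c\tau$.

Let $\ell=N+k+2$. Let $E$ be the space of complex functions on the $\ell$th roots of unity $\omega$, regarded as a real Euclidean space. Multiplication by $a-b\omega$ is a normal operator $G_0$ with spectrum in $K$. The operator $Q_0^{-1}$ is multiplication by
$$\frac1{c|1-\tau\omega|^2}=\frac1{c(1-\tau^2)}\sum_{j\in\mathbb Z}\tau^{|j|}\omega^j .$$
Take $u=1$ and $f=\omega^{-k-1}$. The space $V$ lies in the complex span of $\omega^{-k},\dots,\omega^N$, so $f\perp V$. Summing the series over residue classes modulo $\ell$ gives
$$|t|=\frac{\tau^{k+1}+\tau^{\ell-k-1}}{1+\tau^\ell}\ge\tau^{k+1}.$$
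Now apply Lemma 3.2 and let $d\to\infty$.

For the upper bound take $\sigma$ and $p$ from Lemma 3.4, and put $M=p(G)$. The spectral theorem gives
$$|\langle(Q-M)v,v'\rangle|\le\sigma\sqrt{q(v)q(v')}. \tag{3.6}$$
In particular $M$ is strongly positive. We use a relaxed auxiliary problem iteration (compare [7]). Starting from $x_0=0$, let $y_j\in D$ solve
$$\langle Qx_{j-1}+M(y_j-x_{j-1}),v-y_j\rangle\ge0,\quad\forall v\in D,$$
and put $x_j=\sigma^2x_{j-1}+(1-\sigma^2)y_j$. The first stage needs no adjoint evaluation, and each later stage needs one.

Taking $v=z^*$ and using (3.6), we get
$$2\langle Qy_j,y_j-z^*\rangle\le\sigma^2q(y_j-x_{j-1})+q(y_j-z^*).$$
Equivalently, $q(y_j)-q^*\le\sigma^2q(y_j-x_{j-1})$. Therefore
$$\begin{aligned}q(x_j)&=\sigma^2q(x_{j-1})+(1-\sigma^2)\big(q(y_j)-\sigma^2q(y_j-x_{j-1})\big)\\&\le\sigma^2q(x_{j-1})+(1-\sigma^2)q^*,\end{aligned}$$
and so $q(x_j)\le(1-\sigma^{2j})q^*$.

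The point $x=x_{k+1}/(1-\sigma^{2k+2})$ is a convex combination of the $y_j$. It lies in $D$ and satisfies $q(x)\le q^*/(1-\sigma^{2k+2})$. The stages can be truncated as in the proof of Theorem 3.1. Letting $\sigma^2\downarrow\mathcal A/(4\pi+\mathcal A)$ proves (1.5). For a disc, $\mathcal A/(4\pi+\mathcal A)=\tau^2$. □

We say that $D$ has *codimension at most $m$* if $D=D+L^\perp$ for a subspace $L$ of dimension at most $m$. An intersection of $m$ half-spaces is an example. Define $R_{k,m}$ as $R_k(\mathcal N)$, but with $D$ restricted to such sets, so that $N$ may depend on $m$. Our last theorem uses polynomials in $G$ and $G^*$, which were applied to normal matrices in [13].

**Theorem 3.6.** *For every $m\ge1$,*
$$\lim_{k\to\infty}(R_{k,m}-1)^{1/(2k)}=\tau .$$

*Proof.* Theorem 3.5 gives $R_{k,m}-1\ge\tau^{2k+2}$. For the converse, put
$$E_k=\inf_{p_1,\dots,p_k}\ \max_{\lambda\in K}\Big|1-\sum_{i=1}^k(\operatorname{Re}\lambda)^ip_i(\lambda)\Big|,$$
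where the $p_i$ are real polynomials of any degree. Let $\kappa$ be the ratio of the largest to the smallest real part on $K$. It suffices to prove two claims.

(1) $\limsup_{k\to\infty}E_k^{1/k}\le\tau$.

(2) $R_{k,m}\le1+\kappa E_{k+1}^2$.

*Proof of (1).* Fix $\tau<\sigma<1$ and $0<\varepsilon<1$. By the definition of $\rho$, each $\lambda\in K$ satisfies $|\lambda-a|<\sigma|\lambda+\bar a|$ for some $a\in\Pi\setminus K$. By compactness, finitely many points $a_i$ serve for all $\lambda$ in a neighbourhood $U$ of $K$. We take $U$ to be a finite union of discs whose closures avoid the $a_i$. On $U\times\mathbb C$ define
$$\Psi(\lambda,s)=\max_i\frac{|s-\lambda-\bar a_i|}{|\lambda-a_i|}.$$
Then $\Psi$ is continuous and $\log\Psi$ is plurisubharmonic. For some $c\ge1$,
$$\Psi(\lambda,0)\ge1/\sigma,\qquad\Psi(\lambda,2\operatorname{Re}\lambda)=1,\qquad\Psi(\lambda,s)\le c(1+|s|).$$

Let $\Lambda=2\max_K\operatorname{Re}\lambda$. Choose $R\ge4\Lambda$ so large that $(c(1+R))^{1-\varepsilon}\,2\Lambda/R\le1$, and put $j=\lfloor(1-\varepsilon)k\rfloor$. Apply Lemma 2.5(iii) on each component of $U\times\{|s|<R\}$, with weight $2j\log\Psi$, to the constant function $1$ on $\{s=0\}$. We obtain a holomorphic $f$ with
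$$f(\lambda,0)=1,\qquad\int|f|^2\Psi^{-2j}\le C\sigma^{2j}.$$
Here and below, $C$ denotes constants independent of $k$.

Use the mean value inequality on bidiscs of a fixed small radius. For $\lambda\in K$ it gives
$$|f(\lambda,2\operatorname{Re}\lambda)|\le C\sigma^j(1+\varepsilon)^j,\qquad\max_{|s|=R/2}|f(\lambda,s)|\le C\sigma^j(c(1+R))^j .$$
Expand $f$ in powers of $s$. By Cauchy's estimates, the terms of degree greater than $k$ contribute at most
$$C\sigma^j(c(1+R))^j(2\Lambda/R)^k\le C\sigma^j$$
when $|s|\le\Lambda$. Discard them and set $s=2\operatorname{Re}\lambda$. The constant coefficient is $1$, and the others can be approximated on $K$ by polynomials. Hence $E_k\le C(\sigma(1+\varepsilon))^j$. Letting $k\to\infty$, then $\varepsilon\to0$ and $\sigma\downarrow\tau$, proves (1).

*Proof of (2).* Let $\Gamma=P_LQ^{-1}|_L$. For $u\in L$, the minimizer of $q$ on $u+L^\perp$ is $y(u)=Q^{-1}\Gamma^{-1}u$, with value $\langle\Gamma^{-1}u,u\rangle$.

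We first approximate $\Gamma$ without using the adjoint. Choose a real polynomial $\chi$ with $|t\chi(t)-1|\le\varepsilon$ for all $t\in\operatorname{Re}K$. By normality, $\chi(Q)$ is a linear combination of operators $G^{*i}G^j$, and
$$\langle G^{*i}G^jv,v'\rangle=\langle G^jv,G^iv'\rangle.$$
So $m\deg\chi$ evaluations of $B$ determine $\Gamma'=P_L\chi(Q)|_L$, and $(1-\varepsilon)\Gamma\le\Gamma'\le(1+\varepsilon)\Gamma$.

Let $u$ minimize $\langle\Gamma'^{-1}u,u\rangle$ on $D\cap L$. Put $y=y(u)$ and $v=\Gamma'^{-1}u$. Then
$$q(y)\le\frac{1+\varepsilon}{1-\varepsilon}\,q^*,\qquad q(Q^{-1}v-y)\le\Big(\frac\varepsilon{1-\varepsilon}\Big)^2q(y).$$

Choose $p_1,\dots,p_{k+1}$ that attain $E_{k+1}$ to within $\varepsilon$, and compute
$$x'=\sum_{i=1}^{k+1}p_i(G)Q^{i-1}v .$$
Only the vectors $Qv,\dots,Q^kv$ require $B^*$, so this takes $k$ adjoint evaluations. The spectral theorem gives $q(x'-Q^{-1}v)\le(E_{k+1}+\varepsilon)^2q(Q^{-1}v)$.

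Return $x=u+P_{L^\perp}x'\in D$. Since $x-y=P_{L^\perp}(x'-y)$ and $Qy\in L$,
$$q(x)=q(y)+q(x-y)\le q(y)+\kappa\,q(x'-y)\le\big(1+\kappa E_{k+1}^2+O(\varepsilon)\big)q^* .$$
Letting $\varepsilon\to0$ proves (2). □

**Remark 3.7.** Formula (1.4) is the Chebyshev bound for a quadratic problem with condition number $e^{2\rho}$. This number can be much smaller than the condition number of $Q$. For instance, if $K$ lies in the sector $|\arg\lambda|\le\phi<\pi/2$, then $\tau\le\tan(\phi/2)$ however large $\|B\|$ is. On the class $\mathcal W$, the number of adjoint evaluations necessary and sufficient for the ratio $1+\varepsilon$ is
$$(1+o(1))\,\frac{\log(1/\varepsilon)}{2\log\coth(\rho/2)}\qquad(\varepsilon\to0).$$
For convex $K$ we have $\mathcal N\subset\mathcal W$, so Theorems 3.1 and 3.5 show that $\tau$ is also the exact rate on $\mathcal N$ for unrestricted $D$. For nonconvex $K$ and unrestricted $D$ we have proved only (1.5), and the exact rate remains open.

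## References

[1] Ar. Abanov, C. Bénéteau, D. Khavinson, R. Teodorescu, *A free boundary problem associated with the isoperimetric inequality*, arXiv:1601.03885.

[2] H. Alexander, *Projections of polynomial hulls*, J. Funct. Anal., **13**(1973), 13-19.

[3] C.A. Berger, B.I. Shaw, *Selfcommutators of multicyclic hyponormal operators are always trace class*, Bull. Amer. Math. Soc., **79**(1973), 1193-1199.

[4] N. Boullé, D. Halikias, S.E. Otto, A. Townsend, *Operator learning without the adjoint*, arXiv:2401.17739.

[5] C. Chen, E.N. Epperly, M.W. Mahoney, R.A. Meyer, J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, **71**(2024).

[7] G. Cohen, *Auxiliary problem principle extended to variational inequalities*, J. Optim. Theory Appl., **59**(1988), 325-333.

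[8] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117-136.

[9] M. Dereziński, E.N. Epperly, R.A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

[10] Y. Drori, M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program., **145**(2014), 451-482.

[11] D. Halikias, M.E. Hochstenbach, A. Townsend, *Transpose-free linear algebra*, arXiv:2606.01335.

[12] H. Helson, G. Szegő, *A problem in prediction theory*, Ann. Mat. Pura Appl., **51**(1960), 107-138.

[13] M. Huhtanen, *Orthogonal polyanalytic polynomials and normal matrices*, Math. Comp., **72**(2003), 355-373.

[14] Z. Nehari, *On bounded bilinear forms*, Ann. of Math., **65**(1957), 153-162.

[15] A.S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, **8**(1992), 153-175.

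[16] T. Ohsawa, K. Takegoshi, *On the extension of $L^2$ holomorphic functions*, Math. Z., **195**(1987), 197-204.

[17] G. Perakis, *The "price of anarchy" under nonlinear and asymmetric costs*, Math. Oper. Res., **32**(2007), 614-628.

[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[19] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl., **305**(2005), 227-239.

[20] H.K. Xu, *An iterative approach to quadratic optimization*, J. Optim. Theory Appl., **116**(2003), 659-678.

[21] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, Stud. Comput. Math., 8, North-Holland, Amsterdam, 2001, 473-504.

[22] Y. Yao, Y.C. Liou, J.C. Yao, *Algorithms for approximating minimization problems*, Fixed Point Theory, **12**(2011), No. 1, 217-232.
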